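# Instance-Optimal Blur Kernel Recovery from the Spectrum of a Convolution Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how accurately a blur kernel can be estimated from one image when only the convolution eigenvalues of the sharp image are controlled. Liu, Chang and Ma introduced a convex regularizer for this task and bounded the error of its minimizer, but their bound always exceeds the norm of the kernel. We replace the Frobenius norm in their regularizer by the spectral norm. The resulting program satisfies their bounds and a much finer one. For every kernel and noise level, the finer bound is the best that any estimator can achieve, up to a factor depending only on the kernel size and the conditioning of the image. This identifies exactly the kernels that can be recovered. For defocus discs, and for almost every centrally symmetric kernel with a spectral zero, the optimal error has order $1/s+\eta$, where $s$ is the sampling size and $\eta$ is the relative noise level. We also sharpen the guarantee for the original regularizer.

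**Index Terms**—blind deconvolution, blur kernel, convolution eigenvalues, optimal recovery

## I. Introduction

A road sign photographed out of focus is, to a good approximation, a sharp picture convolved with a small unknown spot. To read the sign, one first wants to know the spot. We model the photograph as
$$B=I_0\otimes K_0+N,\qquad K_0\in\mathcal S,$$
where $\otimes$ is full 2D convolution, $N$ is noise, and $\mathcal S$ is the simplex of nonnegative $m_1\times m_2$ arrays with sum one. Both $I_0$ and $K_0$ are unknown.

Liu, Chang and Ma [1] measure the sharpness of an image by the singular values of its convolution matrix, which they call convolution eigenvalues. From those of $B$ they build a convex function $h$, with minimizer $K_h$ on $\mathcal S$. Their main theorem states that, without noise,
$$\|K_h-K_0\|\le\sqrt2\,\frac{\sigma_{\max}(B)}{\sigma_{\min}(I_0)},\tag{1}$$
where $\|\cdot\|$ is the Frobenius norm. However, the right side is always at least $\sqrt2\|K_0\|$ (Section II-A). The uniform kernel, chosen without looking at $B$, has error below $\|K_0\|$. Thus (1) leaves open which kernels can be recovered from a sharp image, and how well.

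Later guarantees concern other models, such as random subspaces [2], [3] or random sparse signals [4]. We know of no improvement of (1) under a deterministic spectral hypothesis. The closest ideas are older. Gennery [5] and Cannon [6] identified parametric blurs from zeros in the spectrum of $B$, and Goldstein and Fattal [7] estimate general kernels from its power spectrum. Curtis, Oppenheim and Lim [8] showed that a symmetric array with irreducible $z$-transform is determined by its spectral zero crossings. These works do not give error bounds in terms of convolution eigenvalues.

In this work we give such bounds, together with matching lower bounds. Our contributions are:

- A convex regularizer whose error bound implies the noiseless and noisy bounds of [1] and is optimal at each individual kernel.
- A characterization of the recoverable kernels, and the exact rate $1/s+\eta$ for a large class of them.
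- For the original estimator $K_h$, the sharp constant in (1) and a bound that tends to zero as the sampling size grows.

## II. Kernel Recovery via the Spectral Norm

This section derives the regularizer and states the results. Proofs are in Section V.

### A. Convolution Eigenvalues

*1) Preliminaries:* Images are finitely supported real arrays on $\mathbb Z^2$. Kernels are indexed from $(0,0)$, and $m=\max(m_1,m_2)\ge2$. We write $\widehat X(\omega)=\sum_xX(x)e^{-i\omega\cdot x}$ and integrate over the torus with normalized measure. Fix a nonzero feature filter $\mathcal L$, and put $\mathcal L(I)=\mathcal L\otimes I$.

**Definition 2.1** ([1]). The *convolution eigenvalues* $\sigma_i(I;s)$ and *eigenvectors* $\kappa_i(I;s)$ are the singular values and right singular vectors of the map $X\mapsto\mathcal L(I)\otimes X$ on $s\times s$ arrays.

We take a sampling size $s\ge m$ and abbreviate $\sigma_i=\sigma_i(B;s)$ and $\kappa_i=\kappa_i(B;s)$. With $t=s+m-1$, our assumptions are
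$$\tau\le\sigma_{\min}(I_0;t),\qquad\sigma_{\max}(I_0;t)\le c\tau,\qquad\sigma_{\max}(N;s)\le\epsilon.\tag{2}$$
Every nonzero image satisfies the first two for some $\tau>0$ and $c\ge1$. By Young's inequality, $\epsilon=s\|\mathcal L(N)\|$ is always a valid choice.

*2) The earlier bound:* The regularizer of [1] is $h(K)=\sum_i\|K\otimes\kappa_i\|^2/\sigma_i^2$. The noisy version of (1) proved there is
$$\|K_h-K_0\|\le\frac{\sqrt2\,\sigma_{\max}}{\tau}\Big(1+\frac{s\|\mathcal L(N)\|}{\sigma_{\min}}\Big).\tag{3}$$

In (1) and (3), the smallest eigenvalue of $I_0$ must be taken at the enlarged size, as in (2), because the proof applies it to $K_0\otimes\kappa_i$. Otherwise (1) fails for $s=1$, $\mathcal L=\delta$, $K_0=(\frac12,\frac12,0)$ and a long row of alternating signs.

When $N=0$ we have $\sigma_{\max}\ge\|\mathcal L(I_0)\otimes K_0\|\ge\tau\|K_0\|$. This justifies the claim made after (1).

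### B. A Spectral-Norm Kernel Regularizer

*1) Derivation:* By (2), every $s\times s$ array $X$ satisfies
$$\tau\|K_0\otimes X\|-\epsilon\|X\|\le\|\mathcal L(B)\otimes X\|\le c\tau\|K_0\otimes X\|+\epsilon\|X\|.\tag{4}$$
The function $h$ averages the first inequality over the eigenvectors. We keep its worst case instead:
$$g(K)=\max_{X\ne0}\frac{\|K\otimes X\|}{(\|\mathcal L(B)\otimes X\|^2+\epsilon^2\|X\|^2)^{1/2}},\qquad K_\star\in\arg\min_{K\in\mathcal S}g(K).$$

Equivalently, $g(K)$ is the spectral norm of the matrix with columns $K\otimes\kappa_i/(\sigma_i^2+\epsilon^2)^{1/2}$. For $\epsilon=0$, $h(K)$ is the squared Frobenius norm of the same matrix. The matrix is linear in $K$, so $K_\star$ solves a semidefinite program. Neither $\tau$ nor $c$ is needed to compute it.

*2) Analysis:* The error is governed by a quantity that does not involve the image.

**Definition 2.2.** An array $D$ is *$(s,\eta)$-hidden* at $K_0$ if $K_0+D\in\mathcal S$ and
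$$\|D\otimes X\|^2\le\|K_0\otimes X\|^2+\eta^2\|X\|^2\quad\text{for all }s\times s\text{ arrays }X.$$
The *radius* $r_s(K_0,\eta)$ is the largest norm of such an array.

**Theorem 2.1 (Recovery).** *Assume (2) and put $\eta=\epsilon/(c\tau)$. Then*
$$\|K_\star-K_0\|\le4c\,r_s(K_0,\eta).\tag{5}$$
*Moreover, with $\gamma=\max_{\sigma_{\min}\le\sigma\le\sigma_{\max}}(\sigma+\epsilon)/\sqrt{\sigma^2+\epsilon^2}\le\sqrt2$,*
$$\|K_\star-K_0\|\le\frac{\sqrt2\,\gamma}{\tau}\big(\|\mathcal L(B)\|^2+\epsilon^2\big)^{1/2}.\tag{6}$$
*For $\epsilon=s\|\mathcal L(N)\|$, the right side of (6) is at most that of (3).*

Bound (6) does not use $c$, and its proof applies to rectangular sampling sizes of any dimensions. It replaces $\sigma_{\max}$ by $\|\mathcal L(B)\|$, the root mean square of the eigenvalues. It also removes the condition number of $B$ from the noise term.

The main gain is (5), which we now compare with the limit for arbitrary estimators. Such comparisons through a modulus of continuity follow Donoho and Liu [9]. We normalize $c\tau=1$.

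**Definition 2.3.** Fix $c>1$, $\eta\ge0$ and any $t\ge1$. A kernel $K$ *explains* $B$ if $B=I\otimes K+N$, where all $\sigma_i(I;t)$ lie in $[1/c,1]$ and $\sigma_{\max}(N;t)\le\eta$. The *ambiguity* $\Delta_t(K_0,\eta)$ is the supremum of $\|K_1-K_0\|$ over all $K_1\in\mathcal S$ such that $K_0$ and $K_1$ explain a common image.

On that common image, any estimator errs by at least $\|K_1-K_0\|/2$ for one of the two kernels. This holds whatever its running time.

**Theorem 2.2 (Optimality).** *Let $\theta=\min(c-1,1)/9$. For every $K_0\in\mathcal S$, $s\ge m$, $t\ge1$ and $\eta\ge0$,*
$$\Delta_t(K_0,\eta)\ge\frac{\theta}{2\Gamma}\,r_s(K_0,\eta),\qquad\Gamma=1+\Big(\frac{300\,mt}{\theta s}\Big)^{2m}.$$
*If $\eta\ge m/s$, one may take $\Gamma=15$ instead. Conversely, $\Delta_{s+m-1}(K_0,\eta)\le3c\,r_s(K_0,\eta)$.*

Since $s+m-1\le2s$, the two theorems combine as follows.

**Corollary 2.1.** *Suppose $K_0$ explains $B$ at size $t=s+m-1$, and compute $K_\star$ with $\epsilon=\eta$. Then*
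$$\|K_\star-K_0\|\le C(m,c)\,\Delta_t(K_0,\eta),$$
*where $C(m,c)$ does not depend on $K_0$, $\mathcal L$, $s$, $\eta$ or the image. If $\eta\ge m/s$, the factor is $120c/\theta$, which is independent of $m$ as well.*

### C. Recoverable Kernels and Rates

Call $K_0$ *rigid* if no other $K\in\mathcal S$ satisfies $|\widehat K|\le C|\widehat K_0|$ everywhere for some constant $C$. Let
$$\beta(K_0)=\min_{\|D\|=1,\ \widehat D(0)=0}\ \max_{\omega:\,\widehat K_0(\omega)=0}|\widehat D(\omega)|,$$
where $D$ ranges over real $m_1\times m_2$ arrays. Put $\beta=0$ if $\widehat K_0$ has no zero.

**Theorem 2.3 (Rates).** *Fix $c>1$.*

1. *If $K_0$ is rigid, then $r_s(K_0,\eta)\to0$ as $s\to\infty$ and $\eta\to0$. Otherwise $\inf_t\Delta_t(K_0,0)>0$, and no estimator is consistent.*
2. *If $\beta(K_0)>0$, then under (2),*
$$\|K_\star-K_0\|\le\frac{16}{\beta(K_0)}\Big(\frac{2\pi cm}{s}+\frac\epsilon\tau\Big).$$
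3. *If $K_0$ has at least two nonzero entries, there is $a=a(K_0,c)>0$ such that $\Delta_t(K_0,\eta)\ge a(1/t+\eta)$ for all $t\ge1$ and $0\le\eta\le1$.*

The same tools improve the guarantee for $K_h$ itself. A *zero arc* is the graph of a continuous function $\omega_1=\psi(\omega_2)$ or $\omega_2=\psi(\omega_1)$, over a short compact interval, on which $\widehat K_0$ vanishes. We say $K_0$ is *determined by arcs* if there are finitely many zero arcs such that $D=0$ is the only $m_1\times m_2$ array whose transform vanishes on them and at the origin. This implies $\beta(K_0)>0$.

**Theorem 2.4 (The original regularizer).** *Assume (2) with $N=0$. Then*
$$\|K_h-K_0\|^2+\|K_h\|^2\le\sigma_{\max}^2/\tau^2,$$
*and equality can occur. If $K_0$ is determined by arcs, then $\|K_h-K_0\|\le Cc/\sqrt s$. If also $\nabla\widehat K_0\ne0$ at every zero of $\widehat K_0$, then $\|K_h-K_0\|\le Cc^2(\log s)/s$. Here $C$ depends only on $K_0$.*

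## III. Examples

### A. Kernels That Are Recovered

A kernel is *centrally symmetric* if it is unchanged by a half turn of its $m_1\times m_2$ box.

**Proposition 3.1.** *The following kernels are determined by arcs, so their optimal error has order $1/s+\eta$:*

1. *the defocus disc of any diameter $m\ge2$, whose entries are proportional to the areas of the pixels covered by the disc inscribed in $[0,m]^2$;*
2. *for $m_1,m_2\ge2$, Lebesgue-almost every centrally symmetric kernel whose transform has a zero.*

A zero always exists in the second case if $m_1$ or $m_2$ is even. For uniform blurs, including horizontal motion ($m_2=1$), we obtain absolute constants.

**Proposition 3.2.** *If $K_0$ is uniform on its box, then under (2),*
$$\|K_\star-K_0\|\le32c\,\frac ms\,\|K_0\|+16\,\frac\epsilon\tau.$$

These bounds need $c$ to stay bounded as $s$ grows, which is possible in large images. For instance, let $\mathcal L(I_0)$ be an $n\times n$ array of independent signs. Its Gram matrix has diagonal entries $n^2$ and centered off-diagonal entries of variance at most $n^2$. Markov's inequality for the Frobenius norm gives $c\le\sqrt3$ with probability at least $1-4t^4/n^2$.

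### B. Kernels That Are Not

A kernel without spectral zeros is not rigid. Neither is a kernel without central symmetry, since its half turn has the same Fourier modulus. By Theorem 2.3, no method recovers these kernels consistently from (2) with a fixed $c>1$.

The upper bound in (2) cannot be dropped either. For any two kernels and any $t$, there is an image $B=I_0\otimes K_0=I_1\otimes K_1$ with $\sigma_{\min}(I_j;t)\ge1$ for $j=0,1$ and $\sigma_{\max}(B;t)\le2$. We show this in Section V-C.

## IV. Conclusions and Discussions

For each fixed $c>1$, the radius $r_s$ measures what the hypothesis (2) reveals about a kernel, and one semidefinite program attains it. Theorems 2.1 and 2.2 also hold, with the same proofs, when $\mathcal S$ is replaced by any compact convex subset. A known support can therefore be used without losing optimality.

The results have limits. For $\eta<m/s$, our factor $C(m,c)$ can be as large as $m^{O(m)}$, and we do not claim optimality as $c\to1$. The lower bound ranges over images of unrestricted size and sign, as does (1). It does not preclude better results for particular image models.

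## V. Proofs

Throughout, $w=|\widehat K_0|^2+\eta^2$. Quadratic inequalities for real test arrays $X$ extend to complex ones by adding real and imaginary parts.

### A. Proof of Theorem 2.1

The left half of (4) gives $g(K_0)\le\gamma/\tau$, and hence $g(K_\star)\le\gamma/\tau$.

Taking $X=\delta$ bounds both $\|K_0\|$ and $\|K_\star\|$ by $(\gamma/\tau)(\|\mathcal L(B)\|^2+\epsilon^2)^{1/2}$. Since $\langle K_0,K_\star\rangle\ge0$, (6) follows. For the comparison with (3), note that $\|\mathcal L(B)\|\le\sigma_{\max}$ and that, for $\sigma_{\min}\le\sigma\le\sigma_{\max}$,
$$(\sigma+\epsilon)\sqrt{\frac{\sigma_{\max}^2+\epsilon^2}{\sigma^2+\epsilon^2}}\le(\sigma+\epsilon)\frac{\sigma_{\max}}{\sigma}\le\sigma_{\max}\Big(1+\frac{\epsilon}{\sigma_{\min}}\Big).$$

Now put $a=\|K_0\otimes X\|$ and $b=\eta\|X\|$. By the right half of (4),
$$\|K_\star\otimes X\|\le\sqrt2\,c\sqrt{(a+b)^2+b^2}\le\sqrt6\,c\sqrt{a^2+b^2}.$$
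As $1+\sqrt6c\le4c$ and $\mathcal S$ is convex, $(K_\star-K_0)/(4c)$ is hidden. This proves (5). ∎

### B. Two Localization Lemmas

We test a hidden array against waves concentrated near one frequency. The idea resembles Hörmander's comparison of differential operators [10].

Let $\phi(k)=\sqrt{2/(s+1)}\sin(\pi k/(s+1))$ for $1\le k\le s$, and zero elsewhere. Put $\Phi(x)=\phi(x_1)\phi(x_2)$ and $Z_\omega(x)=e^{i\omega\cdot x}\Phi(x)$. Then $\|\Phi\|=1$, and
$$\widehat Z_\omega(\omega)=\sum_x\Phi(x)\ge1/\max\Phi\ge s/2.$$
A unit shift moves $\phi$ by $2\sin\frac{\pi}{2(s+1)}\le\pi/s$ in norm. So the translates $\Phi_y$ of $\Phi$ satisfy
$$\|\Phi_y-\Phi\|\le\pi(|y_1|+|y_2|)/s.\tag{7}$$

**Lemma 5.1.** *For every $\omega$ and every $m_1\times m_2$ array $D$,*
$$|\widehat D(\omega)|\le4\|D\otimes Z_\omega\|,\qquad\|K_0\otimes Z_\omega\|\le|\widehat K_0(\omega)|+2\pi m/s.$$
*In particular, every $(s,\eta)$-hidden $D$ satisfies*
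$$|\widehat D|\le4\big(|\widehat K_0|+2\pi m/s+\eta\big).\tag{8}$$

*Proof.* The array $D\otimes Z_\omega$ has at most $(2s)^2$ entries. By Cauchy–Schwarz, $|\widehat D(\omega)|\,s/2\le2s\|D\otimes Z_\omega\|$. The second inequality follows from (7) and the identity
$$K_0\otimes Z_\omega-\widehat K_0(\omega)Z_\omega=e^{i\omega\cdot x}\sum_yK_0(y)e^{-i\omega\cdot y}(\Phi_y-\Phi).\qquad∎$$

The next lemma removes the term $2\pi m/s$, at the cost of holding only somewhere in each small square.

**Lemma 5.2.** *Let $0<\ell\le1$ and $\Gamma=1+(300m/(s\ell))^{2m}$. If $D$ is $(s,\eta)$-hidden, then every open axis-parallel square of side $2\ell$ contains a point where $|\widehat D|<2\Gamma\sqrt w$.*

*Proof.* Let $n=\lceil s/(2m)\rceil$, and let $\zeta$ be the $2m$-fold convolution of the uniform distribution on $n$ consecutive integers. It has length at most $s$. Also $|\widehat\zeta|=|d|^{2m}$, where $d(\xi)=\sin(n\xi/2)/(n\sin(\xi/2))$.

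We claim that every complex polynomial $p$ in $e^{-i\xi}$ of degree less than $m$ satisfies
$$\int_{-\pi}^{\pi}|p\widehat\zeta|^2\,d\xi\le\Gamma J,\qquad J=\int_{-\ell}^{\ell}|p\widehat\zeta|^2\,d\xi.\tag{9}$$

Put $a=\min(\ell,\pi/n)$. On $[0,a]$ we have $d\ge2/\pi$, so $\int_0^a|p|^2\le(\pi/2)^{4m}J$.

Interpolate $p$ at the nodes $u+ja/m$, where $0\le j<m$ and $u\in[0,a/m]$. On the unit circle, nodes $j$ and $k$ are at distance at least $2a|j-k|/(\pi m)$. For $a\le|\xi|\le\pi$, each node is within $2|\xi|$ of $\xi$. The moduli of the Lagrange polynomials at $\xi$ therefore sum to at most
$$\sum_j\frac{(\pi m|\xi|/a)^{m-1}}{j!\,(m-1-j)!}=\frac{(2\pi m|\xi|/a)^{m-1}}{(m-1)!}\le\Big(\frac{2\pi e|\xi|}{a}\Big)^{m-1}.$$
Squaring and averaging over $u$ gives
$$|p(\xi)|^2\le\Big(\frac{2\pi e|\xi|}a\Big)^{2m-2}\frac ma\Big(\frac\pi2\Big)^{4m}J.$$

For $\ell\le|\xi|\le\pi$ we have both $|d|\le\pi/(n|\xi|)$ and $|d|\le a/\ell$. Use each bound for $2m$ of the $4m$ factors in $|\widehat\zeta|^2$. This yields
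$$\int_{\ell\le|\xi|\le\pi}|p\widehat\zeta|^2\,d\xi\le\frac{2m}{(2\pi e)^2}\,\frac a\ell\Big(\frac{\pi^4e}{2n\ell}\Big)^{2m}J\le\Big(\frac{300m}{s\ell}\Big)^{2m}J,$$
because $\pi^4e<265$ and $2m/(2\pi e)^2\le1.01^{2m}$. This proves (9).

Let $X$ be the array $\zeta(x_1)\zeta(x_2)$, modulated to the center of the given square $Q$. Apply (9) in each variable, first to $\widehat K_0$ and then to the constant $1$. We obtain $\int w|\widehat X|^2\le\Gamma^2\int_Qw|\widehat X|^2$.

If $|\widehat D|\ge2\Gamma\sqrt w$ throughout $Q$, then $\|D\otimes X\|^2\ge4\int w|\widehat X|^2>0$. But a hidden $D$ satisfies $\|D\otimes X\|^2\le\int w|\widehat X|^2$, a contradiction. ∎

### C. Proof of Theorem 2.2

We first construct an image that two kernels explain.

**Lemma 5.3.** *Let $K_1=K_0+D\in\mathcal S$. Suppose every open axis-parallel square of side $2\theta/t$ contains a point where $|\widehat D|<\theta\sqrt w$. Then $K_0$ and $K_1$ explain a common image.*

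*Proof.* For each $j\in\{0,\dots,t-1\}^2$, choose such a point $\omega_j$ in the square centered at $2\pi j/t$. The inequality defines an open set on which $w>0$. We may therefore arrange that $\widehat{\mathcal L}(\omega_j)\ne0$ and that the $2t^2$ points $\pm\omega_j$ are distinct modulo $2\pi$.

For a $t\times t$ array $X$, put $q(X)^2=t^{-2}\sum_j|\widehat X(\omega_j)|^2$. We use the perturbation argument of Duffin and Eachus [11]. Center the coordinates so that $|x_1|,|x_2|\le t/2$, and expand $e^{-i(\omega_j-2\pi j/t)\cdot x}$ in its Taylor series. By discrete Parseval, the term with multi-index $\alpha\neq0$ contributes at most $(\theta/2)^{|\alpha|}\|X\|/\alpha!$. Hence
$$\big|q(X)-\|X\|\big|\le(e^\theta-1)\|X\|\le1.06\,\theta\|X\|.\tag{10}$$

For $x\in\{0,\dots,n-1\}^2$, define
$$W_n(x)=\frac{\sqrt2}{nt}\sum_j\frac{\cos(\omega_j\cdot x)}{|\widehat{\mathcal L}(\omega_j)|\,w(\omega_j)}.$$
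Let $U$ be a fixed real array. Apart from $O(n)$ boundary entries of size $O(1/n)$, convolution with $U$ multiplies each wave by the corresponding value of $\widehat U$. Distinct waves are asymptotically orthogonal, so as $n\to\infty$,
$$\|\mathcal L(W_n)\otimes U\|^2\longrightarrow t^{-2}\sum_j|\widehat U(\omega_j)|^2/w(\omega_j)^2.\tag{11}$$
These are quadratic forms, so the convergence is uniform on bounded sets of arrays with a fixed support.

Let $\widetilde K_0(x)=K_0(-x)$ and $R=K_0\otimes\widetilde K_0+\eta^2\delta$, so that $\widehat R=w$. Define
$$I_1=W_n\otimes R,\qquad I_0=W_n\otimes(R+\widetilde K_0\otimes D),\qquad N=\eta^2\,W_n\otimes D.$$
Then $I_0\otimes K_0+N=I_1\otimes K_1$ holds exactly. At each $\omega_j$,
$$|\widehat K_0\widehat D|/w\le\theta,\qquad\eta^2|\widehat D|/w\le\theta\eta.$$

By (11), $\|\mathcal L(I_1)\otimes X\|$ tends to $q(X)$. The corresponding limit for $I_0$ lies between $(1-\theta)q(X)$ and $(1+\theta)q(X)$. The limit for $N$ is at most $\theta\eta\,q(X)$.

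By (10), for large $n$ all eigenvalues of $I_0$ and $I_1$ lie in $[1-3\theta,1+3\theta]$, and $\sigma_{\max}(N;t)\le\eta$. Divide the three arrays by $1+3\theta$. Since $(1+3\theta)/(1-3\theta)\le1+9\theta\le c$, both kernels explain the resulting image. ∎

*Proof of Theorem 2.2.* Let $D$ be hidden with $\|D\|=r_s(K_0,\eta)$. By Lemma 5.2 with $\ell=\theta/t$, the array $\theta D/(2\Gamma)$ satisfies the hypothesis of Lemma 5.3. This gives the lower bound.

If $\eta\ge m/s$, then (8) gives $|\widehat D|\le4\sqrt{1+(2\pi+1)^2}\sqrt w<30\sqrt w$ everywhere. So $\Gamma=15$ works.

For the converse, suppose $K_0$ and $K_1$ explain $B$ at size $s+m-1$. Applying (4) to both gives $\|K_1\otimes X\|\le c(\|K_0\otimes X\|+2\eta\|X\|)$. Since $(1+c)^2+4c^2\le9c^2$, the array $(K_1-K_0)/(3c)$ is hidden. ∎

To obtain the claim in Section III-B, take $\theta=1/9$. Replace $w$ by $|\widehat K_0\widehat K_1|$ in $W_n$, choosing the $\omega_j$ off its zeros. For large $n$, the eigenvalues of $B=\frac32W_n\otimes K_0\otimes K_1$ lie in $[1,2]$. By Young's inequality, those of $\frac32W_n\otimes K_1$ and $\frac32W_n\otimes K_0$ are at least $1$.

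### D. Proof of Theorem 2.3

*Part 1.* By (8), any limit $D$ of hidden arrays, as $s\to\infty$ and $\eta\to0$, satisfies $|\widehat K_0+\widehat D|\le5|\widehat K_0|$. If $K_0$ is rigid, then $D=0$, and compactness gives $r_s\to0$.

Otherwise, take $K\ne K_0$ with $|\widehat K|\le C|\widehat K_0|$. Then $D=(K-K_0)/(C+1)$ is $(s,0)$-hidden for every $s$. Theorem 2.2 with $s\ge300mt/\theta$ gives $\Delta_t(K_0,0)\ge\theta\|D\|/4$.

*Part 2.* Evaluating (8) on the zeros of $\widehat K_0$ gives $\beta\,r_s\le4(2\pi m/s+\eta)$. Now apply (5).

*Part 3.* Fix $K\in\mathcal S$ with $K\neq K_0$. For $0<\eta\le1$, the array $D=\theta\eta(K-K_0)/3$ satisfies $|\widehat D|<\theta\eta$ everywhere. Lemma 5.3 gives the term in $\eta$.

For the term in $1/t$, we may assume that $x_1$ is not constant on the support of $K_0$. Let $\mu=\sum_xx_1K_0(x)$ and $\ell=\theta/t$, and put
$$D(x)=\lambda(x_1-\mu)K_0(x),\qquad\lambda=\theta\ell/(4m^2).$$
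Then $K_0+D\in\mathcal S$, and $\|D\|$ is a positive constant times $1/t$.

In a given square of side $2\ell$, fix $\omega_2$ so that $p=\widehat K_0(\cdot,\omega_2)$ is a nonzero polynomial in $z=e^{-i\omega_1}$. Take $m$ values of $\omega_1$ in the square, spaced by $\ell/m$. The open discs of radius $\ell/(\pi m)$ around the corresponding points $z$ are disjoint, so one of them contains no root of $p$. At its center,
$$|\widehat D|=\lambda|zp'-\mu p|\le\lambda(m-1)(\pi m/\ell+1)|p|<\theta|\widehat K_0|.$$
Lemma 5.3 applies. Averaging the two lower bounds completes the proof. ∎

### E. Proof of Theorem 2.4

We have $h(K)=\int|\widehat K|^2\Lambda$, where
$$\Lambda(\omega)=\sum_i\frac{|\widehat\kappa_i(\omega)|^2}{\sigma_i^2}=\max_{X\in\mathbb C^{s\times s}\setminus\{0\}}\frac{|\widehat X(\omega)|^2}{\|\mathcal L(B)\otimes X\|^2}.$$
Let $D=K_h-K_0$, and write $h(\cdot,\cdot)$ for the bilinear form of $h$. Optimality of $K_h$ gives $h(K_h,D)\le0$. Together with (4), this yields
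$$h(D)+h(K_h)\le h(K_0)\le s^2/\tau^2,\qquad h(D)\le-h(K_0,D).\tag{12}$$

Since $\sum_i|\widehat\kappa_i|^2=s^2$, we have $\Lambda\ge s^2/\sigma_{\max}^2$, as in [1]. The first assertion follows. Equality holds for $\mathcal L=I_0=K_0=\delta$, where $K_h$ is uniform.

Next suppose that $K_0$ is determined by arcs. Translate each arc by $u$ in its dependent coordinate. Let $q_u(D)$ be the sum of the integrals of $|\widehat D|^2$ over the translated arcs, taken in the independent coordinate. On the space $\{\widehat D(0)=0\}$, the quadratic form $q_0$ is positive definite. By continuity, $q_u(D)\ge\|D\|^2/C$ for $|u|\le u_0$, with some $u_0>0$.

For $|u|\le1/s$, we have $|\widehat K_0|\le m/s$ on the translated arcs. Testing with $Z_\omega$ and using (4) and Lemma 5.1 gives $\Lambda\ge s^4/(Cc^2\tau^2)$ there. Integrating over $|u|\le\min(u_0,1/s)$, we get
$$h(D)\ge s^3\|D\|^2/(Cc^2\tau^2).\tag{13}$$
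With (12), this proves the second assertion.

Finally, suppose $\nabla\widehat K_0\ne0$ on the zero set. Then $\{|\widehat K_0|\le v\}$ has measure at most $Cv$. Also $|\widehat K_0\widehat X|\le2s\|K_0\otimes X\|$, so (4) gives $|\widehat K_0|^2\Lambda\le4s^2/\tau^2$.

Split $\int|\widehat K_0\widehat D|\Lambda$ at $|\widehat K_0|=1/s$. Use $|\widehat D|\le m\|D\|$ where $|\widehat K_0|>1/s$, and Cauchy–Schwarz on the rest. By (12),
$$h(D)\le C\tau^{-2}s^2(\log s)\|D\|+C\tau^{-1}\sqrt{s\,h(D)}.$$
Hence $h(D)\le C\tau^{-2}(s^2(\log s)\|D\|+s)$. Comparing with (13) gives the last assertion. ∎

### F. Proof of Proposition 3.1

For a centrally symmetric kernel with box center $\bar x$, the function $F(\omega)=e^{i\bar x\cdot\omega}\widehat K_0(\omega)$ is real on $\mathbb R^2$.

*The disc.* Its row sums are proportional to $a_j=\int_j^{j+1}\sqrt{x(m-x)}\,dx$, for $0\le j<m$. Put $a_{-1}=a_m=0$ and $b_j=2a_j-a_{j-1}-a_{j+1}$.

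All $b_j$ with $0\le j<m$ are positive. In the interior this is strict concavity. At the ends it follows from $a_1/a_0\le2\sqrt2-1<2$, since $\sqrt{m-x}$ is decreasing. Moreover $\sum_jb_j=2a_0$, and
$$(1-z)^2\sum_ja_jz^j=a_0(1+z^{m+1})-\sum_jb_jz^{j+1}.$$

We now use a standard sign count for self-inversive polynomials. Put $z=e^{i\xi}$ and multiply by $e^{-i(m+1)\xi/2}$, which makes both sides real. At $\xi=2\pi k/(m+1)$, for $1\le k\le m$, the first term on the right equals $2a_0(-1)^k$. The second has strictly smaller modulus. Therefore $F(\cdot,0)$ has $m-1$ distinct zeros in $(0,2\pi)$, and these are simple by degree.

By the implicit function theorem, they extend to $m-1$ disjoint zero arcs over small $\omega_2$. Suppose $\widehat D$ vanishes on these arcs. For small $\omega_2$, the polynomials $\widehat D(\cdot,\omega_2)$ and $\widehat K_0(\cdot,\omega_2)$ have degree at most $m-1$ and share $m-1$ roots, so they are proportional. Thus $\widehat D/\widehat K_0$ is independent of $\omega_1$ near the origin.

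The arcs obtained by exchanging the coordinates make the ratio independent of $\omega_2$ too. If $\widehat D(0)=0$, then $\widehat D$ vanishes near the origin, so $D=0$.

*Generic kernels.* The use of Bézout's theorem here follows [8]. Put $p=m_1-1$ and $q=m_2-1$. The reducible complex bihomogeneous forms of bidegree $(p,q)$ make up a Zariski-closed set. It does not contain the centrally symmetric kernel
$$\tfrac13(1+z_1^pz_2^q)+\tfrac16(z_1^p+z_2^q).$$
Indeed, this is a primitive polynomial in $z_1$ over $\mathbb C[z_2]$, and Eisenstein's criterion applies at any root of $2+z_2^q$. So almost every centrally symmetric kernel has an irreducible $z$-transform $P$ of exact bidegree $(p,q)$.

If some $m_k$ is even, then $F(2\pi e_k)=-1$, so $F$ changes sign. If both are odd, the kernels with $F\ge0$ form a convex set. Those among them with a zero lie on its boundary, since moving away from the central spike makes $F$ negative at that zero. The boundary is a null set. Hence for almost every kernel with a zero, $F$ changes sign and has infinitely many zeros modulo $2\pi$.

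By Bézout's theorem, $P$ and $\partial P/\partial z_1$ have only finitely many common zeros. So $\partial_1F\ne0$ at some zero of $F$, and a zero arc passes through it.

If $\widehat D$ vanishes on this arc, Bézout's theorem shows that $P$ divides the $z$-transform of $D$. Comparing bidegrees, $D$ is a scalar multiple of $K_0$. Then $\widehat D(0)=0$ forces $D=0$. ∎

### G. Proof of Proposition 3.2

Let $M=m_1m_2$, so that $\|K_0\|^2=1/M$. Let $\omega_j$ run over the $m_1\times m_2$ discrete Fourier grid, with $\omega_0=0$. Discrete Parseval gives $\sum_j|\widehat K_0(\xi+\omega_j)|^2=1$ for every $\xi$. Therefore $\sum_j\|K_0\otimes Z_{\omega_j}\|^2=1$.

Let $y$ and $y'$ be independent with law $K_0$. By (7),
$$\sum_{j\ne0}\|K_0\otimes Z_{\omega_j}\|^2=1-\|K_0\otimes\Phi\|^2=\tfrac12\mathbb E\|\Phi_y-\Phi_{y'}\|^2\le\frac{\pi^2}{s^2}\,\mathbb E|y-y'|^2\le\frac{4m^2}{s^2}.$$

A hidden $D$ has $\widehat D(0)=0$, so Lemma 5.1 gives
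$$\|D\|^2=\frac1M\sum_{j\ne0}|\widehat D(\omega_j)|^2\le\frac{64m^2}{Ms^2}+16\eta^2.$$
Thus $r_s\le8\|K_0\|m/s+4\eta$, and (5) completes the proof. ∎
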